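# Distributed PageRank on Undirected Graphs by Neighbor Copying – A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo (2020) showed that the PageRanks of a connected, undirected, simple graph on $n$ nodes can be approximated within relative error $\Theta(1/\log^d n)$, with high probability, in $O(d\log\log n)$ rounds of the congested clique with a bandwidth of $O(d\log^3 n)$ bits. Here $d\ge 1$ and the restart probability are constants. We give a short proof of this result, under the same assumptions, using a different algorithm. The nodes average their neighbors' values for a few rounds, and each later averaging step is replaced by copying the value of one random neighbor. The analysis consists of an entrywise matrix inequality, a telescoping sum and Bernstein's inequality. The algorithm uses only broadcasts and needs a bandwidth of only $O(d\log^2 n)$ bits.

## 1. Introduction

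PageRank (Page et al., 1999) ranks the nodes of a graph by the stationary distribution $\pi$ of a random walk that, at each step, restarts at a uniformly random node with probability $\alpha$ and otherwise moves to a uniformly random neighbor. Power iteration approximates every entry of $\pi$ in $O(\log n)$ communication rounds. On undirected graphs, Das Sarma et al. (2015) reduced this to $O(\sqrt{\log n})$ rounds, and Luo (2019) reached $O(\log\log n)$ rounds in the congested clique. For relative error $\Theta(1/\log^d n)$, Luo (2020) then lowered the bandwidth from $O(\log^{2d+3}n)$ to $O(d\log^3 n)$ bits.

These faster algorithms build long random walks out of short ones. They must supply enough short walks at each node, move them without congestion, and control any dependence among them. We show that all three tasks can be avoided.

**Our Contributions.** Let $G$ be connected, undirected and simple, let $\alpha\in(0,1)$ and $d\ge1$ be constants, and let $\epsilon=\Theta(1/\log^d n)$. We give an algorithm that uses $O(d\log\log n)$ rounds and a bandwidth of $O(d\log^2 n)$ bits. With probability at least $1-1/n$, it estimates all PageRank values simultaneously within relative error $\epsilon$ (Theorem 1).

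This implies the main result of Luo (2020), stated there as Lemma 7. That lemma is phrased for a particular algorithm. We obtain its guarantees in the same model with our own algorithm, and make no claim about the original one. The only outside result in our proof is Bernstein's inequality. Appendix A, which the main proof does not need, lowers the bandwidth to $O(\log n)$ bits by using point-to-point messages.

## 2. Preliminaries

**Bandwidth-Generalized Congested Clique Model.** The nodes of $G=(V,E)$ have identifiers $1,\dots,n$, where $n\ge2$. Each node initially knows $n$, the input parameters and its own neighbors, and has private randomness and unlimited local computation. In each synchronous round, every node may send a message to every other node, whether or not they are adjacent in $G$. The *bandwidth* is the maximum number of bits in a message. A node *broadcasts* when it sends the same message to everyone.

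**Notation.** We treat $\alpha$ as a constant and write $\beta=1-\alpha$. Let $A$ be the adjacency matrix of $G$, let $D$ be the diagonal matrix of degrees, and let $\mathbf 1$ be the all-ones column vector. Put $P=D^{-1}A$, so that $(Py)(v)$ is the average of $y$ over the neighbors of $v$.

**The Problem of PageRank Approximation.** The PageRank vector solves $\pi=\frac{\alpha}{n}\mathbf 1+\beta AD^{-1}\pi$. Since $AD^{-1}$ is column-stochastic, the rescaled vector $q=\frac n\alpha\pi$ is given by a convergent series:
$$q=Q\mathbf 1,\qquad Q=\sum_{j\ge0}(\beta AD^{-1})^j. \tag{1}$$
Given $\epsilon\in(0,1]$, each node $w$ must output $\hat\pi(w)$ with
$$|\hat\pi(w)-\pi(w)|\le\epsilon\,\pi(w). \tag{2}$$

**Concentration.** Let $X$ be a sum of independent random variables with values in $[0,c]$. Bernstein's inequality (see Boucheron et al., 2013, Chapter 2) states that, for $\lambda>0$,
$$\Pr[|X-\mathbb EX|\ge\lambda]\le2\exp\Big(-\frac{\lambda^2}{2\operatorname{Var}X+2c\lambda/3}\Big).$$
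Since $\operatorname{Var}X\le c\,\mathbb EX$, it follows that if $\mathbb EX\le\mu$ and $0<\lambda\le\mu$, then
$$\Pr[|X-\mathbb EX|\ge\lambda]\le2\exp\big(-\lambda^2/(3c\mu)\big). \tag{3}$$

## 3. Main Competitors

**Fractional-Push + Radar-Push.** Luo (2020) first runs $O(d\log\log n)$ deterministic push rounds, and then handles the remaining probability mass with the stitched walks of Radar-Push (Luo, 2019). The proof uses three earlier results:

- the round and bandwidth bounds of Radar-Push;
- a comparison between the concentration of its dependent walks and that of independent walks;
- the personalized PageRank guarantee of Wang et al. (2017), applied to an auxiliary graph.

We keep Luo's idea of starting with a short deterministic phase, but use none of these results.

**Walk Doubling.** Łącki et al. (2020) approximate undirected PageRank in $O(\log\log n)$ rounds of the massively parallel computation model. They generate independent walks, in numbers proportional to the degrees, by repeated doubling. Bahmani et al. (2011) instead let different walks share sampled edges, and Pemmaraju et al. (2024) give a load-balanced version of that method for the congested clique. Łącki et al. point out that the standard estimator fails with a small number of shared samples: on a star, all walks that leave the center land on a few leaves. Our algorithm also shares samples, but uses them in the opposite direction.

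**Backward Walks.** Lofgren et al. (2015) estimate a single personalized PageRank value by forward pushes followed by independent walks from the target, each of which reads the degree-normalized residual at its endpoint. Wang (2024) estimates a single PageRank value by backward walks alone. Our estimator is of this type, except that all targets use the same samples, so the walks coalesce. Coalescing walks were used by Fogaras & Rácz (2005) for similarity search, and our copying rule is a synchronous form of the voter model (Holley & Liggett, 1975). What we add is the observation that these highly dependent walks still estimate every PageRank value accurately.

## 4. Our Idea: Averaging + Copying

### 4.1. Main Algorithm and Correctness

Since $(AD^{-1})^t=AP^{t-1}D^{-1}$ for $t\ge1$, Equation 1 can be written as
$$q=\mathbf 1+\sum_{t\ge1}\beta^tAP^{t-1}y_1,\qquad y_1=D^{-1}\mathbf 1 .$$
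So it suffices to compute the repeated neighbor averages $P^{t-1}y_1$, up to $t=O(\log(n/\epsilon))$. Each averaging step costs one round. Once the weight $\beta^t$ is small, we let each node copy the value of one random neighbor instead. The choice of neighbor does not depend on the values, so the choices for all remaining steps can be announced in a single round.

We use $L$ steps in total, an error budget $\eta$ per step, a rounding precision $1/M$, and copying after step $R$:
$$L=\Big\lceil\log_{1/\beta}\frac{2n}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{2L},\qquad M=\Big\lceil\frac n\eta\Big\rceil,\qquad R=\min\Big\{L,\ \Big\lceil\log_{1/\beta}\frac{6\ln(2n^2L)}{\eta^2}\Big\rceil\Big\}.$$

> **Algorithm 1** Estimating PageRanks by Averaging and Copying
>
> 1. *Initialization (round 1).* Each node $v$ broadcasts $\deg(v)$. Set $y_1(v)=1/\deg(v)$.
> 2. *Averaging (rounds $t=2,\dots,R$).* Each node $v$ broadcasts the integer $m_t(v)=\lfloor M\cdot(Py_{t-1})(v)\rfloor$. Set $y_t(v)=m_t(v)/M$.
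> 3. *Copying (round $R+1$).* Each node $v$ draws independent, uniformly random neighbors $f_{R+1}(v),\dots,f_L(v)$ and broadcasts this list. Every node then computes locally, for $t=R+1,\dots,L$ and all $v\in V$,
> $$y_t(v)=y_{t-1}(f_t(v)).$$
> 4. *Output.* Each node $w$ returns $\hat\pi(w)=\frac\alpha n\hat q(w)$, where
> $$\hat q=\mathbf 1+\sum_{t=1}^L\beta^tAy_t .$$

Every node learns all the vectors $y_t$, and node $w$ knows row $w$ of $A$. Hence each step can be carried out as described. Averaging, rounding down and copying all preserve the interval $[0,1]$, so $y_t\in[0,1]^V$ for every $t$.

**Correctness.** The effect of an error at node $v$ on the estimate at node $w$ is governed by the matrix $H=QA$. The key fact is that $H(w,v)$ never exceeds the quantity $q(w)$ being estimated.

**Lemma 1.** *We have $H=A+\beta HP$ and $q=\mathbf 1+\beta Hy_1$. Moreover, for all $v,w\in V$,*
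$$0\le H(w,v)\le q(w). \tag{4}$$

*Proof.* By Equation 1, $Q=I+\beta QAD^{-1}=I+\beta HD^{-1}$. Multiplying on the right by $A$ and by $\mathbf 1$ gives the two identities. The entries of $Q$ are nonnegative and those of $A$ are $0$ or $1$, so
$$0\le H(w,v)=\sum_uQ(w,u)A(u,v)\le\sum_uQ(w,u)=q(w).\qquad\square$$

In particular, every vector $x$ satisfies
$$|(Hx)(w)|\le n\|x\|_\infty\,q(w). \tag{5}$$

**Accuracy.** We track the value that the whole series would have if every step after step $t$ were exact. This is the analogue of the push invariant of Andersen et al. (2006).

**Lemma 2.** *With probability at least $1-1/n$, every node $w$ satisfies $|\hat q(w)-q(w)|\le\epsilon\,q(w)$.*

*Proof.* For $1\le t\le L$, define
$$\Phi_t=\mathbf 1+\sum_{s=1}^t\beta^sAy_s+\beta^{t+1}HPy_t .$$
The two identities of Lemma 1 give $\Phi_1=\mathbf 1+\beta Hy_1=q$ and, for $t\ge2$,
$$\Phi_t-\Phi_{t-1}=\beta^tHy_t-\beta^tHPy_{t-1}. \tag{6}$$
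Fix a node $w$. Call step $t\in\{2,\dots,L\}$ *bad for $w$* if $|\Phi_t(w)-\Phi_{t-1}(w)|>\eta\,q(w)$.

*Averaging steps.* If $t\le R$, then $\|y_t-Py_{t-1}\|_\infty\le1/M\le\eta/n$. By Equations 5 and 6, step $t$ is not bad.

*Copying steps.* Let $R<t\le L$. Condition on any outcome of the choices $f_s$, $s<t$, for which no earlier step is bad for $w$. This fixes $y_{t-1}$ and $\Phi_{t-1}$, and $\Phi_{t-1}(w)\le(1+L\eta)q(w)\le2q(w)$. Consider
$$X=\beta^t(Hy_t)(w)=\sum_{v\in V}\beta^tH(w,v)\,y_{t-1}(f_t(v)).$$
The summands are independent, because the choices $f_t(v)$ are. By Equation 4, each lies in $[0,\beta^Rq(w)]$. Since $f_t(v)$ is a uniformly random neighbor of $v$,
$$\mathbb EX=\beta^t(HPy_{t-1})(w)\le\Phi_{t-1}(w)\le2q(w).$$
The first inequality holds because $\beta^tHPy_{t-1}$ is the last term of $\Phi_{t-1}$ and the other terms are nonnegative.

By Equation 6, $\Phi_t(w)-\Phi_{t-1}(w)=X-\mathbb EX$. Apply Equation 3 with $c=\beta^Rq(w)$, $\mu=2q(w)$ and $\lambda=\eta\,q(w)$. The conditional probability that step $t$ is bad for $w$ is at most
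$$2\exp\Big(-\frac{\eta^2}{6\beta^R}\Big)\le\frac1{n^2L},$$
where we used the definition of $R$ and the fact that $R<L$.

*Summing up.* Each step $t$ is thus the first bad step for $w$ with probability at most $1/(n^2L)$. By a union bound over $t$ and $w$, with probability at least $1-1/n$ no step is bad for any node. In that case $|\Phi_L(w)-q(w)|\le(L-1)\eta\,q(w)$ for all $w$.

Finally, $\Phi_L-\hat q=\beta^{L+1}HPy_L$. By Equation 5, its entry at $w$ has absolute value at most $\beta^{L}n\,q(w)\le\frac\epsilon2q(w)$. Therefore
$$|\hat q(w)-q(w)|\le\Big((L-1)\eta+\frac\epsilon2\Big)q(w)=(\epsilon-\eta)\,q(w). \tag{7}$$
This proves the lemma. $\square$

Multiplying by $\alpha/n$ gives Equation 2.

### 4.2. Round Complexity and Bandwidth

**Round Complexity.** Algorithm 1 uses $R+1$ rounds. We have $L=O(\log(n/\epsilon))$ and $1/\eta=2L/\epsilon$, so
$$R=O\big(\log(L/\epsilon)+\log\log(2n^2L)\big)=O\big(\log\log n+\log(1/\epsilon)\big).$$

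**Bandwidth.** In each of the first $R$ rounds, a message is one integer in $\{0,\dots,M\}$, which takes $O(\log(n/\epsilon))$ bits. In the last round, a message is a list of at most $L$ identifiers, which takes $O(\log n\cdot\log(n/\epsilon))$ bits.

For $\epsilon=\Theta(1/\log^dn)$ we have $\log(1/\epsilon)=O(d\log\log n)$. Together with Lemma 2, this proves the main result.

**Theorem 1.** *Let $G$ be a connected, undirected, simple graph on $n$ nodes, let $\alpha\in(0,1)$ be a constant, and let $\epsilon\in(0,1]$. Algorithm 1 runs in the bandwidth-generalized congested clique, using only broadcasts, in $O(\log\log n+\log(1/\epsilon))$ rounds with a bandwidth of $O(\log n\cdot\log(n/\epsilon))$ bits. With probability at least $1-1/n$, its output satisfies $|\hat\pi(w)-\pi(w)|\le\epsilon\,\pi(w)$ for all nodes $w$ simultaneously.*

*In particular, for a constant $d\ge1$ and $\epsilon=\Theta(1/\log^dn)$, it uses $O(d\log\log n)$ rounds and a bandwidth of $O(d\log^2n)$ bits, which is within the $O(d\log^3 n)$ bound of Luo (2020).*

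## 5. Conclusion

We have reproved the distributed PageRank bound of Luo (2020), with a smaller bandwidth and without stitching or routing any walks. The argument rests on the inequality $H(w,v)\le q(w)$. It shows that a single random choice at step $t$ changes the tracked value at any node by at most a $\beta^t$ fraction of the true value there. After $O(d\log\log n)$ averaging rounds, this fraction is small enough that one sampled neighbor per node and step suffices.

## A. More Details on the Bandwidth

Only the last round of Algorithm 1 uses long messages. With point-to-point communication, it can be replaced by the standard parallel prefix computation (Hillis & Steele, 1986).

**Corollary 1.** *In the setting of Theorem 1, suppose that $\epsilon\ge1/n$. Then the same accuracy and success probability can be achieved in $O(\log\log n+\log(1/\epsilon))$ rounds with point-to-point messages of $O(\log n)$ bits.*

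*Proof.* Now $L=O(\log n)$, and the first $R$ rounds use $O(\log n)$ bits. Let $K=L-R$. If $K=0$, there is nothing to replace. If $K>n$, then $n$ is bounded by a constant depending on $\alpha$, and Algorithm 1 itself suffices. So assume $1\le K\le n$. For $1\le i\le K$, the copying rule gives
$$y_{R+i}=y_R\circ g_i,\qquad g_i=f_{R+1}\circ\dots\circ f_{R+i}.$$

In one round, each node $v$ sends $f_{R+i}(v)$ to node $i$, for every $i\le K$. Node $i$ then holds the table of the map $h_i=f_{R+i}$.

Next, for $k=0,\dots,\lceil\log_2K\rceil-1$, all nodes $i$ with $2^k<i\le K$ simultaneously replace $h_i$ by $h_{i-2^k}\circ h_i$. Each such stage takes two rounds: node $i-2^k$ sends the entry $h_{i-2^k}(v)$ to node $v$, which forwards it to node $i$. Each link carries at most one identifier per round in each direction. By induction, after stage $k$ the map $h_i$ is the composition of the last $\min\{i,2^{k+1}\}$ factors of $g_i$. So at the end $h_i=g_i$, and in one more round node $i$ sends $g_i(v)$ to each node $v$.

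Node $v$ knows the whole vector $y_R$, so it can now compute $\sum_{t=R+1}^L\beta^ty_t(v)\in[0,L]$. It rounds this number down to a multiple of $1/M$ and broadcasts it in $O(\log n)$ bits. Each node $w$ then computes $\hat q(w)$ with an additional error of at most $n/M\le\eta\le\eta\,q(w)$, where $q(w)\ge1$ by Equation 1. Equation 7 leaves room for this error. The total number of rounds is $R+2\lceil\log_2K\rceil+3$. $\square$
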